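# Lethe: Adversary-invariant Distributed Training with Optimal Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Draco (Chen, Wang, Charles and Papailiopoulos, 2018) trains the same model whether or not $s$ compute nodes are Byzantine, at the price of evaluating every gradient $2s+1$ times. Its authors asked whether approximate gradients could lower this price. We determine the optimal price when the gradient may be approximate but the adversary must still have no influence at all.

Suppose that the mean of $B$ gradients in the unit ball of $\mathbb R^d$ is needed to root mean square error $\alpha$, and that the estimate must have *exactly the same distribution under every attack*. With at least $B$ nodes, and an adversarial fraction bounded below $1/2$, the optimal expected number of gradient evaluations is
$$\Theta\Big(n+s\min\Big\{n,\ \frac{\sqrt{d\Lambda}}{\alpha}\Big\}\Big),\qquad n=\min\{B,\alpha^{-2}\},\quad \Lambda=\min\Big\{d,\ \log\Big(e+\frac1{\alpha^2d}\Big)\Big\}.$$
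The lower bound covers all randomized and interactive schemes. The upper bound is attained by Lethe, which turns a corrupted draft of the gradients into an exact sample from a distribution that depends only on the true ones. At the accuracy of mini-batch noise, redundancy $o(s)$ is possible if and only if $d=o(B)$. We also give tight bounds when the distribution may move by $\delta$, and when the estimate only has to be unbiased.

## 1 Introduction

In distributed training, a parameter server (PS) updates a model using gradients from $P$ compute nodes, of which $s$ may lie. Most defenses limit the damage that the liars can do. Draco [1] guarantees more: the trained model is the one that would have been trained without them. Every property of adversary-free training therefore carries over, including properties that no convergence rate captures, such as the absence of a planted backdoor.

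Draco has redundancy $2s+1$, and Chen et al. prove this necessary for recovering the exact sum of gradients. An identical model does not require the exact sum, however. Training is already random, and it tolerates a little more zero-mean noise. What matters is that the adversary cannot change the distribution of the update. The first open problem of [1] asks what approximate recovery can save. We ask what it can save *without giving up the identical model*.

In this paper we answer that question up to constant factors, against the worst-case adversary of [1]. The table shows the case $B=P$, which [1] assumes, at accuracy $\alpha=B^{-1/2}$, the worst-case sampling error of the mini-batch itself.

| Requirement under every attack | Optimal redundancy |
|---|---|
| Exact sum, in one round [1] | $2s+1$ |
| Identical distribution | $\Theta\big(1+s\min\{1,\sqrt{d\Lambda/B}\}\big)$, with $\Lambda=\min\{d,\log(e+B/d)\}$ |
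| Distribution within $\delta$ | the same, with $\Lambda$ replaced by $\min\{\Lambda,\log(1/\delta)\}$ |
| Unbiased estimate | $\Theta(1+s/\sqrt B)$ |

When $d\ge B$, approximation, randomness and interaction together improve on Draco by at most a constant factor. When $d\ll B$ they improve on it substantially, and constant redundancy withstands about $\sqrt{B/d}$ adversaries.

The dependence on $\delta$ is unexpected. In differentially private mean estimation, passing from constant $\delta$ to $\delta=0$ costs a factor $\sqrt d$ [12, 13]. Here it costs at most the square root of a logarithm, and we show that this smaller cost is necessary.

Lethe first obtains a cheap *draft* of the gradients, in which a few entries may be wrong. It then runs a rejection sampler whose coins are generated from occasional *audits* of single gradients. With Gaussian noise, this is cheap except for rare proposals that align with a gradient the adversary has hidden. To eliminate that error, we add rare random *kicks* along the true gradients to the target distribution. The PS withholds the mass of the kicks that land on wrong entries, and uses it to cancel the error exactly.

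The lower bound rests on a complementary fact. If the estimate does not depend on a gradient, then its error does. If this happens for most gradients, too many of them lie in one spherical cap.

**Related Work.** DETOX [2], ByzShield [3] and LAD [4] lower the redundancy by combining it with robust aggregation. They limit the influence of a worst-case adversary but do not remove it. Our draft uses the idea of ByzShield, an allocation in which few majority votes can be overturned. Interaction and gradient evaluations at the PS reduce the replication for exact recovery to $s+1$ [5]. Random checks have been used to expel a fixed set of liars [6], and multilevel estimators to reduce the bias from a changing set [7].

Our coins combine Huber's linear Bernoulli factory [8] with the Poisson product used in exact simulation of diffusions [9]. Using that product with clipping to sample a tilted Gaussian, as in Theorem 5(b), follows first-order rejection sampling [10]. Drafting and then correcting to an exact distribution is also the pattern of speculative decoding [11].

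Our lower bound is related to tracing arguments [14], and the expression $\min\{\alpha^{-2},\sqrt d/\alpha\}$ also arises in private learning with public data [15]. One-sided comparisons between neighboring inputs appear in [16]. To our knowledge, the redundancy bounds, the correction by kicks and the cap argument in the form used here are new.

## 2 Preliminaries

**Notation.** Norms are Euclidean, logarithms are natural, and $\varphi$ is the density of $\mathcal N(0,I_d)$. We assume $1\le s\le\beta P$ for a fixed $\beta<1/2$. Implicit constants depend only on $\beta$, and we do not optimize them.

**Distributed Training.** An iteration involves gradients $G=(g_1,\dots,g_B)$ with $\|g_i\|\le1$, as holds after clipping and scaling. We write $S=\sum_ig_i$ and $\bar g=S/B$. As in [1], gradients are black boxes that only the compute nodes evaluate.

A *scheme* proceeds in rounds. In each round, the PS allocates gradients to nodes, possibly at random and depending on earlier messages. Each node evaluates its allocated gradients and sends a message, which may depend on everything it has seen. Eventually the PS outputs $u\in\mathbb R^d$. The schemes of [1] are the case of one deterministic round.

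**Adversarial Compute Node Model.** The adversary has unlimited computational power. It knows $G$, the scheme, and every coin tossed so far. In each round it sees the allocation, picks up to $s$ nodes, and replaces their messages. It may pick different nodes in different rounds. An *attack* is any such strategy. Our lower bounds use only attacks that corrupt at most $s$ nodes in total.

## 3 Lethe: Identical Models via Drafts and Audits

This section states the main results. All proofs are in the appendix.

**Definition 1.** The *work* $W$ of a scheme is the expected total number of gradient evaluations it requests, maximized over inputs and attacks. Its *redundancy* is $W/B$.

**Definition 2.** Let $\mu_G$ be the distribution of $u$ when there is no adversary. A scheme is *$\alpha$-accurate* if $\mathbb E_{\mu_G}\|u-\bar g\|^2\le\alpha^2$ for all $G$. It is *$\delta$-invariant* if, for all $G$ and all attacks, the distribution of $u$ is within total variation distance $\delta$ of $\mu_G$.

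Throughout, $0<\alpha\le1/16$. In Theorems 1 and 2 we take $0\le\delta\le\delta_0$, where $\delta_0$ is an absolute constant ($e^{-48}$ suffices). Put
$$n=\min\{B,\alpha^{-2}\},\qquad \Lambda=\min\Big\{d,\ \log\frac1\delta,\ \log\Big(e+\frac1{\alpha^2d}\Big)\Big\},\qquad m=\min\Big\{n,\ \frac{\sqrt{d\Lambda}}\alpha\Big\}.$$
Here $\log(1/0)=\infty$, and $1\le\Lambda\le d$.

**Redundancy Bound.** We begin with the work that invariance requires.

**Theorem 1.** *Every $\alpha$-accurate, $\delta$-invariant scheme has work $\Omega(n+sm)$.*

The bound allows any number of nodes and rounds, and messages of any length. It holds even for the work done in adversary-free runs.

**Optimal Schemes.** The bound can be attained.

**Theorem 2.** *There is an $\alpha$-accurate, $\delta$-invariant scheme with $\mathbb E_{\mu_G}u=\bar g$ and work $O\big(n\log(e+n/P)+sm\big)$. In particular, for $B\le P$ the optimal work is $\Theta(n+sm)$.*

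**Remark 1.** Take $\alpha=B^{-1/2}$ and $B\ge s^2d\log B$. Theorem 2 then gives exact invariance against a constant fraction of adversaries with redundancy $O(\log(e+B/P))$.

**Drafts and Audits.** To *audit* an index $i$, the PS allocates $g_i$ to $2s+1$ nodes and takes the majority. An audit always returns $g_i$. A *draft* is cheaper, but may contain errors.

**Lemma 3.** *For any real $k\in[1,B]$, one round of work $O\big(B\log(e+B/P)+sB/k\big)$ gives the PS vectors $\hat g_1,\dots,\hat g_B$ in the unit ball such that, under every attack, the set $K=\{i:\hat g_i\ne g_i\}$ has at most $k$ elements.*

The PS does not know $K$. It can nevertheless toss coins whose bias depends on all of $K$, usually without auditing any element of it.

**Lemma 4.** *Let $a_1,\dots,a_B\in[-b,b]$ have at most $k$ nonzero entries, where $b>0$ and $k\in[1,B/4]$ are known. Suppose that auditing $i$ reveals $a_i$. Then the PS can toss a coin with heads probability exactly $\exp(\sum_ia_i-2kb)$, using at most $38Bb$ audits in expectation.*

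**Sampling the Noisy Sum.** For $z>0$ and $0<q\le1/2$, let $L=2\sqrt{\log(3/q)}$. The *kicked Gaussian* $\nu_{z,q}$ is the distribution of
$$S+z\Big(\xi+L\sum_i\eta_ig_i\Big).$$
Here $\xi\sim\mathcal N(0,I_d)$. The $\eta_i$ are independent, equal to $+1$ and $-1$ with probability $q/2$ each, and zero otherwise. This distribution has mean $S$ and total variance at most $z^2(d+BqL^2)$.

**Theorem 5.** *Let $0<z\le B$. With work $O\big(B\log(e+B/P)+sBL/z\big)$, the PS can produce each of the following under every attack.*

*(a) An exact sample of $\mathcal N(S,z^2I_d)$, with $L=\sqrt d$.*

*(b) A sample within total variation distance $\delta\in(0,1/e]$ of $\mathcal N(S,z^2I_d)$, exact when there is no adversary, with $L=2\sqrt{\log(1/\delta)}$.*

*(c) An exact sample of $\nu_{z,q}$, for any $0<q\le\min\{1/2,z^{-2}\}$, with $L=2\sqrt{\log(3/q)}$.*

Part (c) is exact, and its cost does not involve $d$. We describe it here. Set $k=z/(8L)$. If $k<1$, the PS can afford to audit every index. Otherwise it obtains a draft with at most $k$ errors. Write
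$$\hat S=\sum_i\hat g_i,\qquad \Delta_i=\frac{g_i-\hat g_i}z,\qquad \Delta=\sum_i\Delta_i,\qquad \omega=\tfrac18e^{\|\Delta\|^2/2}.$$
Then $S=\hat S+z\Delta$, $\|\Delta\|\le1/(4L)$ and $1/8\le\omega\le1/4$.

Let $a_i(\xi)$ be $\langle\xi,\Delta_i\rangle$ clipped to $[-2L/z,2L/z]$, and let $A(\xi)=\sum_ia_i(\xi)$, so that $|A|\le1/4$. Lemma 4, followed by an independent coin of bias $e^{1/2}/8$, gives a coin of bias $e^{A(\xi)}/8$. It uses at most $76BL/z$ audits in expectation.

Define
$$f^*(\xi)=\tfrac18\varphi(\xi)e^{\langle\xi,\Delta\rangle}=\omega\,\varphi(\xi-\Delta),\qquad f(\xi)=\tfrac18\varphi(\xi)e^{A(\xi)}\,\mathbf 1\big[|\langle\xi,\hat g_i\rangle|\le L\text{ for all }i\in K\big].$$
An ideal Gaussian sampler would accept with density $f^*$, and our cheap step accepts with density $f$. When $\kappa=|K|\ge1$, the difference is corrected by
$$\psi=\omega h+\frac{1-q}{\kappa q}\,(f^*-f),\qquad\text{where}\quad h(\xi)=\frac1{2\kappa}\sum_{i\in K}\sum_{\sigma=\pm1}\varphi(\xi-\Delta-\sigma Lg_i).$$
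Let $\hat h$ be the mixture $h$ with $\hat g_i$ in place of $g_i$, keeping the same $\Delta$.

**Lemma 6.** *At every point, $0\le\psi\le(h+\hat h)/2$.*

**Algorithm 1 (Lethe).** Obtain one draft. Then run independent trials of the following steps until one accepts.

1. Draw $\eta_1,\dots,\eta_B$ and audit every $i$ with $\eta_i\ne0$. Let $J$ be the number of these indices that lie in $K$, and let $v=L\sum_{i\notin K}\eta_ig_i$.
2. If $J=0$, draw $\xi\sim\mathcal N(0,I_d)$ and audit every $i$ with $|\langle\xi,\hat g_i\rangle|>L$. Reject if one of them lies in $K$. Otherwise accept $\hat S+z(\xi+v)$ with probability $e^{A(\xi)}/8$.
3. If $J=1$, audit every index, so that $\psi$ is known. Draw $\xi$ from $(h+\hat h)/2$, and accept $\hat S+z(\xi+v)$ with probability $2\psi(\xi)/(h(\xi)+\hat h(\xi))$.
4. If $J\ge2$, audit every index and draw $\xi\sim\mathcal N(0,I_d)$. Accept $S+z(\xi+L\sum_i\eta_ig_i)$ with probability $\omega$.

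Steps 3 and 4 are expensive, but a trial reaches them with probability at most $kq$.

**Unbiased Recovery.** Many convergence proofs use only the mean and variance of the update. Preserving these is cheaper than preserving its distribution.

**Theorem 7.** *Let $B\le P$. Among schemes that satisfy $\mathbb Eu=\bar g$ and $\mathbb E\|u-\bar g\|^2\le\alpha^2$ under every attack, the optimal work is $\Theta(n+s\min\{B,1/\alpha\})$.*

The dependence on dimension in Theorem 1 is therefore due to the identical model alone.

## 4 Consequences for Training

**Identical models.** Invariance composes over iterations.

**Corollary 8.** *Suppose that a training algorithm makes $T$ calls to a $\delta$-invariant scheme, and chooses its batches and iterates from the earlier outputs and its own coins. Under every attack, the distribution of its sequence of iterates is within $T\delta$ of the adversary-free distribution. For $\delta=0$ the two are equal.*

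No convexity, smoothness or similarity between data points is needed. With Theorem 2, the adversary-free process is the original algorithm with zero-mean noise of variance at most $\alpha^2$ added to each mean gradient.

**Arbitrary training algorithms.** One might hope to protect only the final model, and so avoid Theorem 1. This fails already for quadratic losses.

**Corollary 9.** *Consider the losses $\frac12\|w-x_i\|^2$ for $i\le B$, with $\|x_i\|\le1$. Any distributed algorithm with expected excess average loss at most $\alpha^2/2$, whose final model is $\delta$-invariant, has work $\Omega(n+sm)$. When $d\ge n$, this is $\Omega(s)$ times the optimal adversary-free work.*

**Training that is already noisy.** Differentially private SGD [17] adds $\mathcal N(0,z^2I_d)$ to each sum of clipped gradients. Let $B\le P$ and $1\le z\le B/16$. Theorem 5(b) reproduces $T$ steps of it, to total variation distance $\delta$, with redundancy
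$$O\Big(1+\frac{s\sqrt{\log(T/\delta)}}z\Big).$$
This holds in any dimension and adds no further noise. Theorem 1, applied to one coordinate with $\alpha=z/B$, shows that redundancy $\Omega(s/z)$ is necessary.

## 5 Conclusion and Open Problems

We determined the redundancy needed to deny a worst-case adversary any influence over an approximate gradient. At mini-batch accuracy, Draco is optimal up to a constant when the dimension is at least the batch size. Lethe gives the optimal improvement when the dimension is smaller.

Three questions remain. First, for $n\gg P$ our bounds differ by a factor $\log(n/P)$ in the term that does not involve $s$. Second, we count gradient evaluations only. Our nodes return gradients individually, the draft allocation is obtained probabilistically, and the PS uses exact real arithmetic. We have run no experiments. Third, Corollary 9 settles the cost of an entire training run for quadratic losses, and the corresponding cost for nonconvex losses is open.

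## References

[1] L. Chen, H. Wang, Z. Charles, D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. ICML, 2018.

[2] S. Rajput, H. Wang, Z. Charles, D. Papailiopoulos. DETOX: A redundancy-based framework for faster and more robust gradient aggregation. NeurIPS, 2019.

[3] K. Konstantinidis, A. Ramamoorthy. ByzShield: An efficient and robust system for distributed training. arXiv:2010.04902.

[4] C. Li, Y. Allouah, R. Guerraoui, M. Skoglund, M. Xiao. Byzantine-robust and communication-efficient distributed training: Compressive and cyclic gradient coding. arXiv:2603.28780.

[5] C. Hofmeister, L. Maßny, E. Yaakobi, R. Bitar. Byzantine-resilient gradient coding through local gradient computations. arXiv:2401.02380.

[6] N. Gupta, N. Vaidya. Randomized reactive redundancy for Byzantine fault-tolerance in parallelized learning. arXiv:1912.09528.

[7] R. Dorfman, N. Yehya, K. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. ICML, 2024.

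[8] M. Huber. Nearly optimal Bernoulli factories for linear functions. Combinatorics, Probability and Computing, 2016. arXiv:1308.1562.

[9] A. Beskos, G. Roberts. Exact simulation of diffusions. Annals of Applied Probability, 2005.

[10] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[11] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[12] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[13] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[15] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: Power and limitations. NeurIPS, 2024.

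[16] I. Kotsogiannis, S. Doudalis, S. Haney, A. Machanavajjhala, S. Mehrotra. One-sided differential privacy. ICDE, 2020.

[17] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

### A.1 Proof of Theorem 1

We write $\Pr_G$ for probabilities in the adversary-free run on $G$.

**Lemma 10.** *Let $G$ and $G'$ agree outside a set $I$ of indices, and let $R_I$ count the evaluations of gradients indexed by $I$. There is an attack on $G'$ under which $\Pr(u\in E)\ge\Pr_G(u\in E,\ R_I\le s)$ for all measurable $E$. Hence a $\delta$-invariant scheme satisfies*
$$\Pr\nolimits_G(u\in E,\ R_I\le s)\le\mu_{G'}(E)+\delta.\tag{A.1}$$

*Proof.* As long as at most $s$ evaluations in $I$ have been requested, the adversary corrupts the nodes that received those requests and makes them behave as they would on $G$. The other nodes have evaluated only gradients common to $G$ and $G'$. With the same coins, this run coincides with the adversary-free run on $G$ whenever the latter has $R_I\le s$. ∎

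We use inputs made of blocks. Given an integer $N\le B$ and vectors $x_1,\dots,x_N$, fill $N$ disjoint blocks of $j=\lfloor B/N\rfloor\ge B/(2N)$ indices with these vectors, and set the remaining gradients to zero. Let $\Sigma=\sum_ix_i$ and $Y=Bu/j$, and let $R_i$ count the evaluations in block $i$. In the adversary-free run,
$$\mathbb E\|Y-\Sigma\|^2\le(2\alpha N)^2,\qquad \sum_i\Pr(R_i>s)\le W/s.\tag{A.2}$$

**Step 1: $W=\Omega(s\min\{B,1/\alpha\})$.** Take $N=\min\{B,\lfloor1/(16\alpha)\rfloor\}\ge1$. By (A.2), $\|Y-\Sigma\|\ge1/2$ has probability at most $1/16$ on every block input.

Let $G=0$, and let $G'$ have a unit vector in block $i$ and zeros elsewhere. Applying (A.1) to the event $\|Y\|<1/2$ gives
$$\Pr\nolimits_G(R_i\le s)\le\tfrac1{16}+\tfrac1{16}+\delta\le\tfrac12.$$
Hence $W\ge sN/2$. In particular, $W\ge1/2$.

**Step 2: $W=\Omega(n)$.** This is the usual sampling bound. Draw $\theta$ uniformly from $[0,1]$. Let the gradients be a fixed unit vector times independent Bernoulli($\theta$) variables.

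Suppose that the run evaluates $M$ distinct gradients, and condition on their values and on all coins. The other gradients remain independent Bernoulli($\theta$) given $\theta$. The posterior of $\theta$ is a Beta distribution whose parameters sum to $M+2$, so its variance is the posterior mean of $\theta(1-\theta)/(M+2)$. Therefore
$$\alpha^2\ge\mathbb E\Big[\Big(1-\frac MB\Big)^2\frac{\theta(1-\theta)}{M+2}\Big].$$
Suppose $W\le B/8$. With probability at least $1/4$, both $\theta\in[1/4,3/4]$ and $M\le4W\le B/2$ hold. Thus $\alpha^2\ge3/(256(4W+2))$. Since $W\ge1/2$, we get $W=\Omega(\alpha^{-2})$.

**Step 3: spherical caps.** We use the following form of the VC inequality [18, Theorem 8.3.23]. For $N$ independent, identically distributed points and a class of sets of VC dimension $V\ge1$, the expected supremum of the difference between empirical and true measure is $O(\sqrt{V/N})$. For halfspaces in $\mathbb R^D$ it is therefore at most $C_1\sqrt{D/N}$, where $C_1\ge1$ is an absolute constant.

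**Lemma 11.** *Let $D\le d$ and $N\le B$ be integers, and let $\lambda$ be real. If*
$$12\le\lambda\le\frac D{16},\qquad \delta\le e^{-4\lambda},\qquad C_1^2De^{8\lambda}\le N\le\frac{\sqrt{D\lambda}}{192\,\alpha},$$
*then $W\ge sN/4$.*

*Proof.* Put
$$\tau=\sqrt{\lambda/D}\le\tfrac14,\qquad R=\frac{\sqrt{D\lambda}}{24}\ge2,\qquad \tau'=\tau-\frac1{2R}=\tau\Big(1-\frac{12}\lambda\Big)\ge0.$$
Let $p(t)$ be the probability that the first coordinate of a uniform unit vector in $\mathbb R^D$ exceeds $t$. We claim that
$$p(\tau)\ge e^{-4\lambda},\qquad p(\tau')\ge20\,p(\tau).\tag{A.3}$$

That coordinate has density $\chi(t)=c_D(1-t^2)_+^{(D-3)/2}$, where $c_D\ge\sqrt{(D-3)/(2\pi)}\ge\sqrt D/3$. On $[\tau,2\tau]$ we have $1-t^2\ge e^{-2t^2}$. Hence $p(\tau)\ge\tau c_De^{-4\lambda}\ge e^{-4\lambda}$.

For $t\ge\tau'$ we have $(t+\tau-\tau')^2-t^2\ge\tau(\tau-\tau')=12/D$. So
$$\chi(t+\tau-\tau')\le(1-12/D)^{(D-3)/2}\chi(t)\le e^{-3}\chi(t).$$
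Integrating over $t\ge\tau'$ completes the proof of (A.3).

Now let the block values $X_1,\dots,X_N$ be independent uniform unit vectors in $\mathbb R^D\subseteq\mathbb R^d$. Project $Y$ onto $\mathbb R^D$, which preserves (A.2). In the adversary-free run, let $Z$ count the indices $i$ with
$$\langle X_i,\Sigma-Y\rangle>\tau\|\Sigma-Y\|.$$
Either $Z=0$, or the counted points lie in one halfspace of measure $p(\tau)$. The VC inequality and (A.3) give
$$\mathbb EZ\le Np(\tau)+C_1\sqrt{DN}\le2Np(\tau).\tag{A.4}$$

For a lower bound on $\mathbb EZ$, fix $i$ and let $X'$ be a fresh uniform unit vector. Apply (A.1) with $G$ given by $X$, and $G'$ given by $X$ with $X_i$ replaced by $X'$. Take $E$ to be the set of outputs for which $i$ is counted on input $G'$. Since $G'$ has the same distribution as $G$, averaging gives
$$\Pr(i\text{ is counted})+\delta\ \ge\ \Pr\big(R_i\le s,\ \langle X',w+X'\rangle>\tau\|w+X'\|\big).$$
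Here $w=\Sigma-X_i-Y$ and $R_i$ come from the run on $G$, so they are jointly independent of $X'$.

Since $R-1\ge R/2\ge4\alpha N$, (A.2) shows that $\|w\|\le R$ with probability at least $3/4$. If $\|w\|\le R$ and $\langle X',w\rangle>\tau'\|w\|$, then
$$\langle X',w+X'\rangle>\tau\|w\|-\tfrac12+1\ge\tau(\|w\|+1)\ge\tau\|w+X'\|.$$
The same conclusion holds for every $X'$ if $w=0$. Therefore
$$\Pr(i\text{ is counted})\ge p(\tau')\big(\Pr(R_i\le s)-\tfrac14\big)-\delta.$$
If $W<sN/4$, summing over $i$ and using (A.2) and (A.3) gives
$$\mathbb EZ\ge N\big(p(\tau')/2-\delta\big)\ge9Np(\tau).$$
This contradicts (A.4). ∎

**Step 4: $W=\Omega(sm)$.** Let $\gamma=e^{-96}/(100C_1^2)$ and $Q=\gamma\alpha m$. If $Q<96$, then $m=O(\min\{B,1/\alpha\})$ and Step 1 suffices. Otherwise set
$$\lambda=\max\{12,\min\{\gamma\Lambda,Q/8\}\},\qquad D=\lfloor Q^2/\lambda\rfloor,\qquad N=\Big\lfloor\frac{\sqrt{D\lambda}}{192\,\alpha}\Big\rfloor.$$
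We check the hypotheses of Lemma 11.

- Since $\lambda\le Q/8$, we have $D\ge16\lambda$ and $Q^2/2\le D\lambda\le Q^2$. Using $Q\ge96$ and $\alpha\le1/16$, it follows that $\gamma m/600\le N\le m\le B$.
- Since $Q\le\gamma\sqrt{d\Lambda}\le\gamma d$, we have $D\le\max\{Q^2/(\gamma\Lambda),8Q\}\le d$.
- We have $4\lambda\le\max\{48,\Lambda\}\le\log(1/\delta)$.

It remains to bound $N/D$ from below. Let $\rho=1/(\alpha^2d)$, so that $e^\Lambda\le e+\rho\le4\max\{1,\rho\}$. The definition of $m$ gives
$$(\alpha^2m)^{-2}\ge\max\{1,\rho/\Lambda\}\ge\frac{e^\Lambda}{4\Lambda}\ge\frac{e^{\Lambda/2}}4.$$
Consequently
$$\frac ND\ge\frac\lambda{600\,\gamma\,\alpha^2m}\ge\frac{e^{\Lambda/4}}{100\gamma}=C_1^2e^{96+\Lambda/4}\ge C_1^2e^{8\lambda}.$$
Lemma 11 gives $W\ge sN/4=\Omega(sm)$. Together with Step 2, this proves the theorem. ∎

### A.2 Proof of Lemma 3

Give each index $\lambda$ votes, cast by nodes chosen independently and uniformly with repetition. Let $\hat g_i$ be the strict majority value if it exists and lies in the unit ball, and zero otherwise. A set of nodes *exposes* an index if it casts at least half of that index's votes. Only exposed indices can be wrong.

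Let $\theta=s/P$. By the Chernoff bound, a fixed set of $s$ nodes exposes a fixed index with probability at most
$$(4\theta(1-\theta))^{\lambda/2}\le(\theta/e)^{c\lambda}.$$
A suitable $c=c(\beta)>0$ exists because $\log(4\theta(1-\theta))/\log(\theta/e)$ is positive and continuous on $(0,\beta]$, and tends to $1$ at $0$.

Let $j=\lfloor k\rfloor+1$. The probability that some set of $s$ nodes exposes $j$ indices is at most
$$(e/\theta)^s\,(eB/j)^j\,(\theta/e)^{c\lambda j}.$$
We have $\log(eB/j)=\log(e/\theta)+\log(s/j)+\log(B/P)$ and $\log(e/\theta)\ge1$. So this probability is below $1$ once $c\lambda>1+2s/k+\log(e+B/P)$. Take the least such $\lambda$, and fix an allocation for which no set of $s$ nodes exposes $j$ indices. ∎

### A.3 Proof of Lemma 4

We use [8, Theorem 1]. Given $C>1$ and $\epsilon\in(0,1)$, there is an algorithm that turns independent coins of unknown bias $p\le(1-\epsilon)/C$ into one coin of bias exactly $Cp$. It uses at most $9.5C/\epsilon$ coins in expectation.

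Let $p_\pm=\sum_i\max\{\pm a_i,0\}/(Bb)$, so that $p_\pm\le k/B$. One audit of a uniform index yields a coin of bias $p_+$ or $p_-$, as desired. Take $C=B/(2k)$ and $\epsilon=1/2$. A coin of bias $Cp_\pm$ then costs at most $19C$ audits in expectation.

With equal probabilities, return a $Cp_+$ coin or the complement of a $Cp_-$ coin. The result has bias
$$p=\frac12+\frac{\sum_ia_i}{4kb}.$$
Toss a Poisson($4kb$) number of such coins, and report heads if all are heads. This has probability $e^{4kb(p-1)}=\exp(\sum_ia_i-2kb)$. The expected number of audits is at most $4kb\cdot19C=38Bb$. ∎

### A.4 Proof of Lemma 6

Fix $\xi$, and let $t=\max_{i\in K}|\langle\xi,g_i\rangle|$ and $\hat t=\max_{i\in K}|\langle\xi,\hat g_i\rangle|$. If both are at most $L$, no clipping occurs. Then $f=f^*$ and $\psi=\omega h$, so the claim holds. Assume from now on that $\max\{t,\hat t\}>L$.

Expanding the Gaussians gives
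$$\omega h(\xi)=f^*(\xi)\cdot\frac1\kappa\sum_{i\in K}\cosh\big(L\langle\xi-\Delta,g_i\rangle\big)\,e^{-L^2\|g_i\|^2/2}.$$
Since $L\|\Delta\|\le1/4$, the right side is at least $f^*e^{Lt-1/4-L^2/2}/(2\kappa)$. Hence
$$t>L\quad\Longrightarrow\quad f^*\le3\kappa\,e^{-Lt/2}\,\omega h.\tag{A.5}$$
The same holds with $\hat t$ and $\hat h$. Recall that $e^{-L^2/4}=q/3$ and $L\ge2$.

For the upper bound, (A.5) and its analogue give $f^*/(\kappa q)\le\omega(h+\hat h)$. So $\psi\le2\omega(h+\hat h)\le(h+\hat h)/2$.

For the lower bound, if $\hat t>L$ then $f=0$ and $\psi\ge0$. Otherwise $\hat t\le L<t$, and $|\langle\xi,\Delta\rangle|\le2kt/z=t/(4L)$. Thus
$$f\le f^*e^{1/4+t/(4L)}\le f^*e^{Lt/4}.$$
By (A.5), $f/(\kappa q)\le(3/q)e^{-Lt/4}\omega h\le\omega h$. So $\psi\ge0$. ∎

### A.5 Proof of Theorem 5

In each part, set $k=z/(8L)\le B/8$. If $k<1$, audit every index and sample directly, at work $(2s+1)B=O(sBL/z)$. Otherwise obtain a draft by Lemma 3, which is within the stated work.

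Condition on the draft. Audits are always correct, so the adversary has no further effect, and the trials below are independent and identically distributed. We show that each trial accepts with probability $\Omega(1)$ and makes $O(BL/z)$ audits in expectation. Wald's identity then gives the work bound. We use $\hat S$, $\Delta_i$ and $\Delta$ as in Section 3.

**(a)** Draw $\xi\sim\mathcal N\big(0,(1-\frac1{2d})^{-1}I_d\big)$. Its density is $\zeta\varphi(\xi)e^{\|\xi\|^2/(4d)}$, where $\zeta=(1-\frac1{2d})^{d/2}\ge1/2$. Apply Lemma 4 with
$$a_i=\langle\xi,\Delta_i\rangle,\qquad b=\frac{\sqrt d+\|\xi\|^2/\sqrt d}z\ge\frac{2\|\xi\|}z,$$
and accept $\hat S+z\xi$ on heads. Since $2kb=1/4+\|\xi\|^2/(4d)$, the accepted $\xi$ has subprobability density
$$\zeta e^{-1/4}\varphi(\xi)e^{\langle\xi,\Delta\rangle}=\zeta e^{-1/4+\|\Delta\|^2/2}\,\varphi(\xi-\Delta).$$
The acceptance probability is therefore $\Omega(1)$, and the output is exactly $\mathcal N(S,z^2I_d)$. The audit bound follows from $\mathbb Eb\le3\sqrt d/z$.

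**(b)** Define $A$, $f^*$ and $\omega$ as in Section 3, using the present $L\ge2$. Draw $\xi\sim\mathcal N(0,I_d)$ and accept $\hat S+z\xi$ with probability $e^{A(\xi)}/8\ge e^{-1/4}/8$. This takes at most $76BL/z$ audits in expectation. The accepted $\xi$ has subprobability density $\tilde f=\varphi e^A/8$.

For a standard normal $U$, the tail bound $\Pr(|U|>x)\le2e^{-x^2/2}$ gives $\mathbb E(|U|-L)_+^2\le4e^{-L^2/2}$. By the triangle inequality in $L^2(\varphi)$,
$$\|A-\langle\xi,\Delta\rangle\|_2\le k\cdot\frac2z\cdot2e^{-L^2/4}=\frac\delta{2L}.$$
Also $\|e^A+e^{\langle\xi,\Delta\rangle}\|_2\le e^{1/4}+e^{\|\Delta\|^2}\le3$. Using $|e^x-e^y|\le(e^x+e^y)|x-y|$ and Cauchy–Schwarz, we get
$$\int|\tilde f-f^*|\le\frac{3\delta}{16L}\le\frac\delta8.$$
Since $\int f^*=\omega\ge1/8$, the normalized densities are within total variation distance $\delta$. Without an adversary, $K$ is empty and $\tilde f=f^*$.

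**(c)** If $K$ is empty, a trial of Algorithm 1 draws from $\nu_{z,q}$ and accepts with probability $1/8$. Suppose that $\kappa\ge1$. Step 3 is well defined by Lemma 6.

Condition on $(\eta_i)_{i\notin K}$, which fixes $v$. The events $J=0$ and $J=1$ have probabilities $\pi_0=(1-q)^\kappa$ and $\pi_1=\kappa q(1-q)^{\kappa-1}$. Write the accepted output as $\hat S+z(y+v)$. Steps 2 and 3 together give $y$ the subprobability density
$$\pi_0f+\pi_1\psi=\pi_0f^*+\pi_1\omega h=\omega\big(\pi_0\,\varphi(y-\Delta)+\pi_1h(y)\big).$$
Step 4 adds $\omega\Pr(\eta_K)\,\varphi\big(y-\Delta-L\sum_{i\in K}\eta_ig_i\big)$ for each pattern $\eta_K=(\eta_i)_{i\in K}$ with at least two nonzero entries. The total is $\omega$ times the density of
$$\Delta+L\sum_{i\in K}\eta_ig_i+\mathcal N(0,I_d).$$
The constant $\omega$ does not depend on $v$. So a trial accepts with probability $\omega\ge1/8$, and the accepted output has distribution exactly $\nu_{z,q}$.

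In expectation, Step 1 makes $qB$ audits. Step 2 makes at most $2Be^{-L^2/2}+76BL/z\le qB+76BL/z$. Steps 3 and 4 make at most $kqB$. Since $1\le k\le z$ and $q\le z^{-2}$, the total is $O(BL/z)$. ∎

### A.6 Proof of Theorem 2

Let $B_0=\min\{B,\lceil2/\alpha^2\rceil\}\le3n$. If $B_0<B$, replace the batch by $B_0$ independent uniform draws from it. The new mean is unbiased and has variance at most $\alpha^2/2$. This step does not involve the nodes, so it suffices to be invariant given the new batch.

If $m=n$, audit all $B_0$ gradients and output their mean. Otherwise $m=\sqrt{d\Lambda}/\alpha$. Apply Theorem 5 to the new batch with $z=\alpha B_0/(6\sqrt d)$, and divide the sample by $B_0$. Let $\rho=1/(\alpha^2d)$, and choose the sampler as follows.

- If $\Lambda=d$, use (a).
- Otherwise, if $\Lambda=\log(1/\delta)$, use (b).
- Otherwise $\Lambda=\log(e+\rho)$, and we use (c) with $q=(e+\rho)^{-2}$. This is allowed because $z^2\le\rho/4$.

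In the last case $L^2\le13\Lambda$ and $B_0\le3\rho d$, so
$$B_0qL^2\le39d\Lambda e^{-\Lambda}\le15d.$$
In every case, the noise added in the adversary-free run has mean zero and variance at most $16dz^2/B_0^2\le\alpha^2/2$. The scheme is therefore unbiased and $\alpha$-accurate, and Theorem 5 makes it $\delta$-invariant. Finally, $L=O(\sqrt\Lambda)$, so $B_0L/z=O(m)$. ∎

### A.7 Proof of Theorem 7

Reduce to $B_0$ gradients as in A.6, and let $k=\alpha B_0/4$. If $k<1$, audit them all, at work $O(s\min\{B,1/\alpha\})$.

Otherwise $1/\alpha\le B$. Obtain a draft with at most $k$ errors, then audit each index independently with probability $1/k$. Output
$$u=\frac1{B_0}\Big(\hat S+k\sum_{i\text{ audited}}(g_i-\hat g_i)\Big).$$
Given the draft, this is unbiased for the mean of the $B_0$ gradients, with variance at most $4k^2/B_0^2=\alpha^2/4$. The work is $O(B_0+sB_0/k)=O(n+s/\alpha)$.

For the lower bound, repeat Steps 1 and 2 of A.1. In Step 1, the scheme is accurate under the attack of Lemma 10 by assumption, and this replaces (A.1). ∎

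### A.8 Proofs of Corollaries 8 and 9

For Corollary 8, condition on everything that precedes a call, including the state of the adversary. Its behavior during the call is an attack on a fixed input $G$. The output can therefore be coupled to a fresh draw from $\mu_G$ so that they differ with probability at most $\delta$. Coupling the calls one after another gives the claim.

For Corollary 9, the $i$th gradient at any point $w$ is $w-x_i$, so evaluating it is equivalent to learning $x_i$. The excess average loss is $\frac12\|w-\bar x\|^2$. An entire training run is thus an $\alpha$-accurate, $\delta$-invariant scheme for the input $(x_1,\dots,x_B)$, and Theorem 1 applies. If $d\ge n$, then $\sqrt d/\alpha\ge n$, so $m=n$. Without an adversary, subsampling solves the problem with work $O(n)$. ∎
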